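\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}

\title{On the waist of log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that every continuous map from an isotropic convex body of volume one in $\R^n$ to $\R^k$, $1\le k\le n$, has a fiber of lower Minkowski $(n-k)$-volume at least $\big(c/\log\log(e^e+n/k)\big)^k$. This answers a question of Klartag up to the iterated logarithm. We also bound the neighborhoods of a fiber at all scales, for every log-concave probability density. The proof combines the KLS theorem with a restricted localization of the noise of the Langevin diffusion, performed backward in time.
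\end{abstract}

\section{Introduction}

Throughout, $\mu$ is a probability measure on $\R^n$ with density $e^{-V}$, where $V:\R^n\to\R\cup\{+\infty\}$ is convex. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ stands for $a\le Cb$. Let $c_P(\mu)$ be the least number such that $\Var_\mu(g)\le c_P(\mu)^2\int|\nabla g|^2d\mu$ for all locally Lipschitz $g$. The conjecture of Kannan, Lov\'asz and Simonovits is now a theorem \cite{BKL,SZ,BK} (see \cite{Mil26} for a short proof):
\begin{equation}\label{eq:kls}
c_P(\mu)^2\lesssim\|\Cov(\mu)\|_{op}.
\end{equation}
Write $A_r=\{x:\ d(x,A)\le r\}$. By the argument of Gromov and Milman \cite{GM}, \cite[Corollary 3.2]{Led}, every set with $\mu(A)\ge1/2$ satisfies
\begin{equation}\label{eq:gm}
\mu(A_r^c)\le \exp\left(-\frac{r}{3c_P(\mu)}\right).
\end{equation}
Thus every continuous real function has a level set, the median one, close to most of the mass of $\mu$.

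The corresponding statements for maps to $\R^k$ are called waist inequalities. Gromov \cite{Gro} (see also \cite{Mem,Kla17}) proved that every continuous $f:\R^n\to\R^k$ has a fiber whose neighborhoods have at least the Gaussian measure of those of a linear subspace of codimension $k$. Klartag \cite{Kla17} studied the problem for convex bodies, measuring fibers by their lower Minkowski volume
$$\Vol^*_{n-k}(\Sigma)=\liminf_{r\to0}\frac{\Vol_n(\Sigma_r)}{\Vol_k(rB_2^k)}.$$
He showed that every convex body has an affine image of volume one on which every continuous map to $\R^k$ has a fiber with $\Vol^*_{n-k}\ge c^{n-k}$. He raised the question whether $c^{n-k}$ can be replaced by $c^k$, and noted that this would imply both the slicing conjecture and the KLS conjecture. We show that it can, up to a factor $\Lambda(n/k)$ per codimension, where
$$\Lambda(t)=\log\log(e^e+t).$$

Our starting point is Eldan's stochastic localization \cite{Eld} with a projector in front of the noise. Klartag \cite{Kla18} introduced the projector to keep the barycenter on a complex-analytic set. Bizeul \cite{Biz} used it for measures that are strongly log-concave on a subspace, and obtained concentration bounds that involve the codimension of this subspace instead of $n$. We will see that giving up $k$ directions of the noise at each step suffices to reach a fiber of an arbitrary continuous map. However, the covariance of Eldan's process can grow to order $\log n$, already for a product of exponential laws \cite[Section 8]{KLnotes}. We therefore do not localize $\mu$ itself. We write $\mu$ as the law of a stationary diffusion, and we localize the noise of this diffusion, from the present to the past. The conditional laws given the recent noise are $1$-Lipschitz images of $\mu$, so their Poincar\'e constants do not grow.

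\begin{theorem}\label{thm:main}
Let $\mu=e^{-V}dx$ be a log-concave probability measure on $\R^n$ and let $1\le k\le n$. Define $\rho$ in either of the following ways.
\begin{itemize}
\item[(a)] With $\lambda_1\ge\dots\ge\lambda_n$ the eigenvalues of $\Cov(\mu)$,
$$\rho=\Lambda(n/k)\,(\lambda_1+\dots+\lambda_k)^{1/2}.$$
\item[(b)] Assume that $V-\frac\eta2|P_Ex|^2$ is convex, where $\eta>0$ and $P_E$ is the orthogonal projector onto a subspace $E$ of codimension $m$. With $Q=P_{E^\perp}\Cov(\mu)P_{E^\perp}$,
$$\rho=\Lambda(m/k)\,\sqrt k\,\max\big(\eta^{-1/2},\|Q\|_{op}^{1/2}\big).$$
\end{itemize}
Then every continuous map $f:\R^n\to\R^k$ has a fiber $\Sigma=f^{-1}(y)$ such that
\begin{itemize}
\item[(i)] $\mu(\Sigma_r)\ge(cr/\rho)^k$ for all $0<r\le\rho$;
\item[(ii)] $\int d(x,\Sigma)\,d\mu(x)\lesssim\rho$, and $\mu(\Sigma_r^c)\le\exp\big(-cr/\|\Cov(\mu)\|_{op}^{1/2}\big)$ for all $r\ge C\rho$.
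\end{itemize}
\end{theorem}

A convex body is called isotropic if it has volume one and its uniform measure is centered with a scalar covariance matrix.

\begin{coro}\label{coro:body}
Let $K\subset\R^n$ be an isotropic convex body and let $1\le k\le n$. For every continuous $f:K\to\R^k$ there is $y\in\R^k$ with
$$\Vol^*_{n-k}\big(f^{-1}(y)\big)\ge\left(\frac{c}{\log\log(e^e+n/k)}\right)^k.$$
\end{coro}

\begin{remark}
Apart from the factor $\Lambda$, the radius in (a) is the right one for every $\mu$. Indeed, if $f$ is the projection onto the first $k$ eigenvectors of $\Cov(\mu)$, every fiber satisfies $\int d(x,\Sigma)^2d\mu\ge\lambda_1+\dots+\lambda_k$, and the first two moments of this distance are comparable by Borell's lemma. The cube shows that Corollary \ref{coro:body} cannot hold with a right-hand side larger than $1$. We have not been able to remove $\Lambda$, so Klartag's question remains open in its exact form. For $k=1$ this factor is unnecessary, by the KLS theorem.
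\end{remark}

The proof applies to more general families than fibers. Let $\B$ be the closed unit ball of $\R^k$ and $\cX$ a Polish space. A \emph{sweepout} of $\cX$ is a closed set $S\subset\B\times\cX$ that meets the graph of every continuous map $u:\B\to\cX$. We put $S_y=\{x:(y,x)\in S\}$. If $f:\cX\to\B$ is continuous, then $\{(f(x),x):x\in\cX\}$ is a sweepout, by Brouwer's theorem applied to $f\circ u$. The main step is the following martingale coupling.

\begin{theorem}\label{thm:coupling}
Assume that $\Cov(\mu)\le I$ and that $V-\frac12|P_Ex|^2$ is convex, for a subspace $E$ of codimension $m$ (the case $E=\{0\}$ is allowed). For every sweepout $S$ of $\R^n$, there are $y\in\B$ and random vectors $X,X'$ such that $X\sim\mu$,
$$X'=\E[X\mid X']\in S_y\quad\text{a.s.},\qquad\text{and}\qquad\E|X-X'|^2\lesssim k\,\Lambda(m/k)^2.$$
\end{theorem}

For a symmetric matrix $A$, let $\tr_kA$ be the sum of its $k$ largest eigenvalues. This is a monotone and subadditive function of $A$. The last item of this introduction is a martingale inequality. It is obtained from Tropp's supermartingale \cite{Tro}, and the ambient dimension is eliminated as in Minsker \cite{Min}.

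\begin{lemma}\label{lem:matrix}
Let $Y_1,\dots,Y_p$ be random symmetric $n\times n$ matrices, adapted to a filtration $(\mathcal F_i)_{i\ge0}$. Assume that $0\le Y_i\le I$, $\sum_i Y_i\le aI$ and $\E\tr\sum_i Y_i\le kb$. Then
$$\E\tr_k\sum_i\E[Y_i\mid\mathcal F_{i-1}]\le2k\big(a+\log(2+b)\big).$$
\end{lemma}

\begin{proof}
Put $\bar Y_i=\E[Y_i\mid\mathcal F_{i-1}]$ and $D_i=\sum_{l\le i}(\frac12\bar Y_l-Y_l)$. Since $e^{-Y_i}\le I-Y_i/2$, we have $\log\E[e^{-Y_i}\mid\mathcal F_{i-1}]\le-\bar Y_i/2$. By Lieb's theorem \cite{Lieb}, $A\mapsto\tr\exp(D+\log A)$ is concave on positive definite matrices for every symmetric $D$. Jensen's inequality then shows that $\tr e^{D_i}$ is a supermartingale. With $D=D_p$, we get
$$\E\tr(e^D-I-D)\le-\E\tr D\le kb/2.$$
The function $e^t-1-t$ is nonnegative, and $e^t\le2+2(e^t-1-t)$. Hence
$$\exp\Big(\frac1k\E\tr_kD\Big)\le\frac1k\E\tr_ke^D\le2+b.$$
It remains to note that $\sum_i\bar Y_i\le2D+2aI$.
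\end{proof}

\section{Localization restricted by a sweepout}

Gromov's proof decomposes a measure into $k$-dimensional pieces whose centers lie in one fiber. We need to perform many such decompositions in a row, each without knowledge of the later ones, and all with the same value of $y$. For this reason we show that localization transforms sweepouts into sweepouts.

We begin with a single step. Let $d>k$, let $\Sp$ be the sphere of radius $\sqrt{d-k}$ in $\R^d$, and call a random vector $\xi\in\Sp$ a \emph{restricted step} if
$$\E\xi=0\qquad\text{and}\qquad\E\,\xi\xi^T\le I.$$
Its covariance has trace $d-k$, so it is an average of orthogonal projectors of corank $k$. Similar steps occur in the control interpretations of mean curvature flow \cite{ST,KS}.

\begin{lemma}\label{lem:step}
Let $S$ be a sweepout of $\cX$ and let $\Phi:\cX\times\Sp\to\cX$ be continuous. Then
$$S^\Phi=\{(y,x):\ \Phi(x,\xi)\in S_y\ \text{a.s. for some restricted step }\xi\}$$
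is a sweepout of $\cX$.
\end{lemma}

\begin{proof}
The laws of restricted steps form a weakly compact set, so $S^\Phi$ is closed. Suppose that it misses the graph of a continuous map $u:\B\to\cX$, and let
$$F_y=\{\xi\in\Sp:\ \Phi(u(y),\xi)\in S_y\}.$$
For each $y$, the compact convex hull of $\{(\xi,\xi\xi^T):\xi\in F_y\}$ is disjoint from the closed convex set $\{0\}\times\{M:M\le I\}$. Separating them strictly and rescaling, we find a vector $g$ and a matrix $A\ge0$ such that
\begin{equation}\label{eq:sep}
g\cdot\xi+\xi^TA\xi>\tr A+1\qquad\text{for all }\xi\in F_y.
\end{equation}
(If $F_y$ is empty, any pair works.) As $S$ is closed and $\Sp$ is compact, the same pair works in a neighborhood of $y$. The condition is convex in $(g,A)$, so a partition of unity gives Lipschitz maps $g(y)$ and $A(y)\ge0$ satisfying \eqref{eq:sep} for all $y\in\B$.

Consider the positive part
$$R(y)=\left(\frac{\tr A(y)+1/2}{d-k}\,I-A(y)\right)_+,$$
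which is Lipschitz in $y$. The $k+1$ smallest eigenvalues of $A(y)$ are at most $\tr A(y)/(d-k)$. Therefore $R(y)$ has at least $k+1$ eigenvalues that are at least $\frac1{2(d-k)}$.

We claim that for almost every $e$ in the unit ball of $\R^d$,
\begin{equation}\label{eq:generic}
R(y)(g(y)-e)\ne0\qquad\text{for all }y\in\B.
\end{equation}
Take a $\delta$-net of $\B$ with $O(\delta^{-k})$ points. If \eqref{eq:generic} fails, then $|R(y')(g(y')-e)|=O(\delta)$ at some point $y'$ of the net. This places $e$ within distance $O(\delta)$ of an affine subspace of codimension $k+1$ determined by $y'$. The exceptional set thus has measure $O(\delta^{-k}\delta^{k+1})$, and we let $\delta\to0$.

Fix $e$ satisfying \eqref{eq:generic} with $|e|\sqrt{d-k}\le1/2$, and define the continuous map
$$\xi(y)=-\sqrt{d-k}\;\frac{R(y)(g(y)-e)}{|R(y)(g(y)-e)|}.$$
Since $\xi(y)$ lies in the range of $R(y)$, we have $\xi^TA\xi\le\tr A+1/2$. Since $R(y)\ge0$, we have $g\cdot\xi\le e\cdot\xi\le1/2$. By \eqref{eq:sep}, $\xi(y)\notin F_y$ for all $y$. So the graph of $y\mapsto\Phi(u(y),\xi(y))$ misses $S$, a contradiction.
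\end{proof}

For $d\ge1$, let $\cS_d$ be the set of probability measures on $\R^d$ that have, on some affine subspace, a density equal to $e^{-|z|^2/2}$ times a log-concave function. We write $b_\nu$ for the barycenter of $\nu$, and $\dim\nu$ for the dimension of its support. We use the following standard facts \cite{Bor,BL}. Every $\nu\in\cS_d$ satisfies the Poincar\'e inequality with constant $1$, with the gradient taken along its support. Moreover,
\begin{equation}\label{eq:subg}
\Cov(\nu)\le I,\qquad\int e^{\theta\cdot(z-b_\nu)}d\nu(z)\le e^{|\theta|^2/2}\quad(\theta\in\R^d).
\end{equation}
The set $\cS_d$ is weakly closed, and we give it the weak topology. By \eqref{eq:subg}, the sets $\{|b_\nu|\le t\}$ are compact, and $\nu\mapsto\int g\,d\nu$ is continuous whenever $g$ is continuous with polynomial growth.

\begin{prop}\label{prop:loc}
Let $S$ be a sweepout of $\cX\times\cS_d$, and let $x\mapsto\mu_x$ be continuous from $\cX$ to $\cS_d$. Let $S'$ be the set of pairs $(y,x)$ for which there is a random measure $\nu\in\cS_d$ with
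$$\E\nu=\mu_x,\qquad\dim\nu\le k\ \text{ a.s.},\qquad(x,\nu)\in S_y\ \text{ a.s.}$$
Then $S'$ is a sweepout of $\cX$.
\end{prop}

\begin{proof}
Let $r(\nu)$ be the sum of the eigenvalues of $\Cov(\nu)$ other than the $k$ largest. This function is bounded and continuous, and it vanishes exactly when $\dim\nu\le k$. We first record a compactness property.

\smallskip
$(*)$ \emph{Let $(y_i,x_i)\to(y,x)$. Let $\nu_i$ be random measures with $(x_i,\nu_i)\in S_{y_i}$ a.s., such that $\E\nu_i\to\mu_x$ in $\cS_d$ and $\E r(\nu_i)\to0$. Then $(y,x)\in S'$.}
\smallskip

Indeed, $\E|b_{\nu_i}|^2$ is bounded, so the laws of the $\nu_i$ are tight. As $S$ is closed, any limit in law has the three required properties. In particular, $S'$ is closed.

Let $u:\B\to\cX$ be continuous. We must find $y$ with $(y,u(y))\in S'$. If $d\le k$, we may take $\nu=\mu_{u(y)}$ for a suitable $y$, so we assume that $d>k$. For $R>0$, let $\cS_d^R$ consist of the elements of $\cS_d$ supported in the ball of radius $R$. Then
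$$S^{(0)}=\{(y,\nu)\in\B\times\cS_d^R:\ (u(y),\nu)\in S_y\}$$
is a sweepout of $\cS_d^R$. With $\eps=1/(4R\sqrt d)$, the formula
$$\Phi(\nu,\xi)(dz)=\big(1+\eps\,\xi\cdot(z-b_\nu)\big)\,\nu(dz)$$
defines a continuous map $\cS_d^R\times\Sp\to\cS_d^R$, because the factor is positive, log-concave and of mean one. This is a discrete step of stochastic localization. By Lemma \ref{lem:step}, the sets $S^{(j+1)}=(S^{(j)})^\Phi$ are sweepouts.

For large $R$, let $\mu^{y,R}\in\cS_d^R$ be the probability measure proportional to $(1-|z|/R)_+\,\mu_{u(y)}(dz)$. It depends continuously on $y$. Given $p\ge1$, there is therefore $y$ with $\mu^{y,R}\in S^{(p)}_y$. By Carath\'eodory's theorem, the restricted steps in the definition of $S^\Phi$ may be taken finitely supported. We obtain a process
$$\nu^0=\mu^{y,R},\qquad\nu^{j+1}=\Phi(\nu^j,\xi_j),\qquad\nu^p\in S^{(0)}_y\ \text{ a.s.},$$
where, given the past, $\xi_j$ is a restricted step, with covariance $\Pi_j$. This process is a martingale, so $\E\nu^p=\mu^{y,R}$. With $A_j=\Cov(\nu^j)$, the barycenter moves by $\eps A_j\xi_j$, whence
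\begin{equation}\label{eq:covdyn}
\E[A_{j+1}\mid\text{past}]=A_j-\eps^2A_j\Pi_jA_j.
\end{equation}
Now $r(\nu)$ is the minimum of $\tr(\Cov(\nu)\Pi)$ over $0\le\Pi\le I$ with $\tr\Pi=d-k$. It is thus a concave and monotone function of the covariance, and \eqref{eq:covdyn} shows that $\E r(\nu^j)$ is nonincreasing in $j$. By Cauchy--Schwarz, $\tr(A_j\Pi_jA_j)\ge r(\nu^j)^2/d$. Taking traces in \eqref{eq:covdyn} and summing, we get
$$p\,\eps^2\,\big(\E r(\nu^p)\big)^2\le d\tr A_0\le d^2.$$
Choose $p$ so that $\E r(\nu^p)\le1/R$, and call $y_R$ the corresponding point. Along a sequence $R\to\infty$, we have $y_R\to y$ and $\mu^{y_R,R}\to\mu_{u(y)}$. We conclude by $(*)$.
\end{proof}

\begin{remark}\label{rem:meas}
The admissible triples $(y,x,\text{law of }\nu)$ form a closed subset of a Polish space. By the Jankov--von Neumann theorem, the law of $\nu$ can be chosen as a universally measurable function of $(y,x)\in S'$. This allows us to compose several applications of the proposition.
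\end{remark}

\section{Control of the Jacobian matrix}

In this section $\mu$ is as in Theorem \ref{thm:coupling}, and $P=P_{E^\perp}$, which has rank $m$. Let $\gamma$ be the standard Gaussian measure on $\R^n$. We write $\tilde\mu=\mu*\gamma=e^{-\tilde V}dx$ and $H=\nabla^2\tilde V$. Then $\tilde V$ is smooth and
\begin{equation}\label{eq:H}
\tfrac12(I-P)\le H\le I,\qquad\int H\,d\tilde\mu\ge\Cov(\tilde\mu)^{-1}\ge\tfrac12I.
\end{equation}
The upper bound holds for every convolution with $\gamma$. The pointwise lower bound follows from Pr\'ekopa's theorem, since $V(x)+\frac12|z-x|^2-\frac14|P_Ez|^2$ is convex in $(x,z)$. The integrated bound is the Cram\'er--Rao inequality.

Let $(Z_t)_{t\ge0}$ be the stationary diffusion with generator $\mathcal L=\Delta-\nabla\tilde V\cdot\nabla$. It is reversible, with invariant measure $\tilde\mu$. We write $\E_x$ for the expectation when $Z_0=x$. Define matrices $J_t$ by
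\begin{equation}\label{eq:J}
J_0=I,\qquad\frac{d}{dt}J_t=-J_tH(Z_t),\qquad\text{so that}\qquad\frac d{dt}\big(J_tJ_t^T\big)=-2J_tH(Z_t)J_t^T.
\end{equation}
In particular $\|J_t\|_{op}\le1$. In Section \ref{sec:proof}, $J_t$ will be the Jacobian matrix of the Langevin flow from time $-t$ to time $0$.

\begin{lemma}\label{lem:gap}
There is a universal constant $\kappa\in(0,1/4]$ such that, for all $t\ge0$ and $\theta\in\R^n$,
$$\int\big|\E_x[J_t]\,\theta\big|^2\,d\tilde\mu(x)\le e^{-2\kappa t}|\theta|^2\qquad\text{and}\qquad\E\tr(PJ_tPJ_t^T)\le me^{-\kappa t}.$$
\end{lemma}

\begin{proof}
All norms and integrals are with respect to $\tilde\mu$. Write a vector field as $v=\bar v+w$, where $\bar v$ is its mean. By \eqref{eq:H},
$$|\bar v|^2\le2\int H\bar v\cdot\bar v\le4\int Hv\cdot v+4\|w\|_2^2.$$
By \eqref{eq:kls}, $\|w\|_2^2\lesssim\int\|\nabla v\|_{HS}^2$. Hence, for a universal $\kappa\in(0,1/4]$,
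\begin{equation}\label{eq:form}
\int\|\nabla v\|_{HS}^2+\int Hv\cdot v\ge\kappa\|v\|_2^2.
\end{equation}
By the Feynman--Kac formula, $v\mapsto\E_x[J_tv(Z_t)]$ is the self-adjoint semigroup generated by $\mathcal L-H$. Its norm on $L^2$ is at most $e^{-\kappa t}$ by \eqref{eq:form}. The constant field $\theta$ gives the first inequality.

Likewise, on matrix fields, $M\mapsto\E_x[J_tM(Z_t)J_t^T]$ is generated by $M\mapsto\mathcal LM-HM-MH$. Apply \eqref{eq:form} to the columns of $M$, and use $\tr(M^TMH)\ge0$. This semigroup also has norm at most $e^{-\kappa t}$, for the $L^2$ norm built on the Hilbert--Schmidt norm. Applying it to the constant field $P$ and pairing with $P$ gives the second inequality.
\end{proof}

Set
$$\phi(t)=\frac1k\,\E\tr_k(J_tJ_t^T),\qquad\Theta=\int_0^\infty\sqrt{\phi(t)}\,dt.$$
By \eqref{eq:J}, $\phi$ is nonincreasing and at most $1$.

\begin{lemma}\label{lem:theta}
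We have $\phi(t)\le4(1+m/k)e^{-\kappa t}$. Consequently $\Theta\lesssim\log(e+m/k)$.
\end{lemma}

\begin{proof}
Since $2H\ge I-P$, integrating \eqref{eq:J} gives
\begin{equation}\label{eq:duhamel}
J_tJ_t^T\le e^{-t}I+\int_0^te^{s-t}J_sPJ_s^T\,ds.
\end{equation}
Take the trace against $P$. Lemma \ref{lem:gap} and $\kappa\le1/4$ yield $\E\tr(PJ_tJ_t^T)\le3me^{-\kappa t}$. Reversing the path $(Z_s)_{s\le t}$ replaces $J_t$ by $J_t^T$, so these two matrices have the same law. Thus $\E\tr(J_tPJ_t^T)\le3me^{-\kappa t}$. Applying $\tr_k$ to \eqref{eq:duhamel}, we obtain $k\phi(t)\le ke^{-t}+4me^{-\kappa t}$. The bound on $\Theta$ follows from this and $\phi\le1$.
\end{proof}

Suppose now that, at each time, $k$ directions are chosen without knowledge of the current position. The next proposition bounds the accumulated effect of noise in these directions. The idea is that a direction fixed in advance is contracted quickly on average, while by \eqref{eq:J} the total contraction along a path is at most $I$.

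\begin{prop}\label{prop:acc}
Let $1/\eps$ and $M$ be positive integers. Let $(\cG_j)_{j\ge1}$ be a filtration such that $(Z_t)_{t\le j\eps}$ is $\cG_j$-measurable and, given $\cG_j$, the process $(Z_{j\eps+t})_{t\ge0}$ is the diffusion started from $Z_{j\eps}$. For $1\le j\le M$, let $N_j$ be a random orthogonal projector of rank at most $k$, which is $\cG_j$-measurable and independent of $Z_{j\eps}$. Then
$$\E\tr_k\Big(\eps\sum_{j=1}^MJ_{j\eps}N_jJ_{j\eps}^T\Big)\lesssim k\,\Lambda(m/k)^2.$$
\end{prop}

\begin{proof}
Let $\ell\ge1$ be an integer and $h=\ell/\eps$. Put $K_j=J_{j\eps}$, $R(x)=\E_xJ_\ell$ and $R_j=R(Z_{j\eps})$. Define
$$\Delta_j=K_j-K_{j+h}=\int_{j\eps}^{j\eps+\ell}J_tH(Z_t)\,dt,\qquad Y_j=\tfrac14\Delta_jN_j\Delta_j^T.$$
The Markov property gives $K_j=\E[\Delta_j\mid\cG_j]+K_jR_j$. As $N_j$ is $\cG_j$-measurable, Jensen's inequality yields
\begin{equation}\label{eq:split}
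K_jN_jK_j^T\le8\,\E[Y_j\mid\cG_j]+2K_jR_jN_jR_j^TK_j^T.
\end{equation}

We start with the second term. The matrix $R_jN_j$ is a contraction of rank at most $k$, so $\|K_jR_jN_j\|_{HS}^2\le\tr_k(K_jK_j^T)$. Also $\|K_jR_jN_j\|_{HS}\le\|R_jN_j\|_{HS}$. By independence and Lemma \ref{lem:gap}, $\E\|R_jN_j\|_{HS}^2\le ke^{-2\kappa\ell}$. Combining the two bounds by Cauchy--Schwarz,
\begin{equation}\label{eq:second}
\eps\sum_j\E\|K_jR_jN_j\|_{HS}^2\le ke^{-\kappa\ell}\,\eps\sum_j\sqrt{\phi(j\eps)}\le k\Theta e^{-\kappa\ell}.
\end{equation}

We turn to the first term. The matrix $\Delta_j$ is $K_j$ times a matrix of norm at most $2$. Hence $0\le Y_j\le I$ and $\E\tr Y_j\le k\phi(j\eps)$. By Cauchy--Schwarz, the inequality $H^2\le H$ and \eqref{eq:J},
$$4Y_j\le\Delta_j\Delta_j^T\le\ell\int_{j\eps}^{j\eps+\ell}J_tH(Z_t)J_t^T\,dt=\frac\ell2\big(K_jK_j^T-K_{j+h}K_{j+h}^T\big).$$
Let $\mathcal I\subset\{1,\dots,M\}$ be a residue class modulo $h$. Along $\mathcal I$ the right-hand side telescopes, so
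$$\sum_{j\in\mathcal I}Y_j\le\frac\ell8\,I,\qquad\E\tr\sum_{j\in\mathcal I}Y_j\le k\Big(1+\int_0^\infty\phi\Big)\le k(1+\Theta).$$
Since $Y_j$ is $\cG_{j+h}$-measurable, Lemma \ref{lem:matrix} applies along $\mathcal I$:
$$\E\tr_k\sum_{j\in\mathcal I}\E[Y_j\mid\cG_j]\le2k\Big(\frac\ell8+\log(3+\Theta)\Big).$$
There are at most $h=\ell/\eps$ classes. By \eqref{eq:split} and \eqref{eq:second}, the quantity to be estimated is at most
$$16k\ell\Big(\frac\ell8+\log(3+\Theta)\Big)+2k\Theta e^{-\kappa\ell}.$$
Take $\ell=\lceil\kappa^{-1}\log(3+\Theta)\rceil$. By Lemma \ref{lem:theta}, $\ell\lesssim\Lambda(m/k)$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:coupling}]
We keep the notation of the previous section. Klartag and Putterman \cite{KP}, using the construction of Kim and Milman \cite{KM}, proved that for every absolutely continuous log-concave probability measure $\mu$ there is a $1$-Lipschitz map $\Psi:\R^n\to\R^n$ that pushes $\mu*\gamma$ forward to $\mu$. We fix such a map.

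\medskip\noindent\emph{Step 1: writing $\mu$ in terms of Gaussian noise.}
Let $T$ and $1/\eps$ be positive integers, to be chosen later, and let $M=T/\eps$. Let $(U_s)_{s\le0}$ be a stationary solution of
$$dU_s=-\nabla\tilde V(U_s)\,ds+\sqrt2\,dW_s.$$
By reversibility, $Z_t=U_{-t}$ is the diffusion of the previous section. We number the increments of the Brownian motion backward:
$$G_j=\eps^{-1/2}\big(W_{-(j-1)\eps}-W_{-j\eps}\big),\qquad G=(G_1,\dots,G_M)\in\R^{nM}.$$
Let $\omega$ consist of the past $(U_s)_{s\le-T}$ and of the $M$ Brownian bridges of $W$ between consecutive grid points. Then $\omega$ is independent of $G$, and solving the equation pathwise gives $U_0=F(G,\omega)$. The map $F$ is $C^1$ in its first argument, and the linearized equation gives
\begin{equation}\label{eq:DF}
\partial_{g_j}F=\sqrt{2/\eps}\int_{(j-1)\eps}^{j\eps}J_t\,dt=\sqrt{2\eps}\,(J_{j\eps}+O_j),\qquad\|O_j\|_{op}\le\eps.
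\end{equation}
Set
$$X=\Psi(F(G,\omega))\sim\mu,\qquad a(g)=\E_\omega\Psi(F(g,\omega)).$$
The map $a:\R^{nM}\to\R^n$ is Lipschitz.

To estimate $\E|X-a(G)|^2$, we replace $\omega$ by an independent copy in two stages. Resampling $U_{-T}$ changes $F$ by at most $C\,\E\|J_T\|_{HS}^2\le Cn\phi(T)$ in mean square, by \eqref{eq:kls}. This tends to $0$ as $T\to\infty$. By Gronwall's lemma, resampling the bridges changes $F$ by at most $\sqrt2e^T$ times the uniform distance between the old and the new bridges. For fixed $T$, this tends to $0$ in $L^2$ as $\eps\to0$. We can thus fix $T$, and then $\eps$, so that
\begin{equation}\label{eq:small}
\E|X-a(G)|^2\le1\qquad\text{and}\qquad T\eps^2\le1.
\end{equation}

\medskip\noindent\emph{Step 2: localizing the noise.}
The map $\nu\mapsto\int a\,d\nu$ is continuous on $\cS_{nM}$. Therefore
$$\Big\{(y,\nu_1,\dots,\nu_M,\nu):\ \int a\,d\nu\in S_y\Big\}$$
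is a sweepout of $\cS_n^M\times\cS_{nM}$. Apply Proposition \ref{prop:loc} to the last factor, with the measure $\nu_1\otimes\dots\otimes\nu_M$. Then apply it $M$ more times, with the constant measure $\gamma$, to eliminate $\nu_M,\dots,\nu_1$ in this order. We end with a sweepout of a one-point space, which is nonempty. Pick $y$ in it. Reading the construction in the opposite order and using Remark \ref{rem:meas}, we get random measures $\nu_1,\dots,\nu_M\in\cS_n$ and $\nu\in\cS_{nM}$, all of dimension at most $k$, such that
\begin{equation}\label{eq:tower}
\E[\nu_j\mid\nu_1,\dots,\nu_{j-1}]=\gamma,\qquad\E[\nu\mid\nu_1,\dots,\nu_M]=\nu_1\otimes\dots\otimes\nu_M,
\end{equation}
and such that $X':=\int a\,d\nu$ belongs to $S_y$ almost surely.

Given all these measures, draw $G$ according to $\nu$. Draw $\omega$ independently of everything else. By \eqref{eq:tower}, the law of $G$ given $\nu_1,\dots,\nu_M$ is their product. Integrating out $\nu_M,\dots,\nu_{j+1}$ in turn shows that $(G_i)_{i>j}$ is a standard Gaussian vector independent of $(\nu_i,G_i)_{i\le j}$. In particular, $(G,\omega)$ has the same law as in Step 1, and we build $U$, $Z$, $J$ and $X$ from it as before. Then $X\sim\mu$ and $\E[X\mid\nu]=X'$, so $\E[X\mid X']=X'$.

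For $j\le M$, let $\zeta_j$ collect the measures $\nu_i$, the vectors $G_i$ and the bridges with index $i\le j$. For $j>M$, put $\zeta_j=\zeta_M$. Let $\cG_j$ be generated by $\zeta_j$ and $(Z_t)_{t\le j\eps}$. For $j\le M$, the path $(Z_t)_{t\ge j\eps}$ is independent of $\zeta_j$, and $(Z_t)_{t\le j\eps}$ is a function of $\zeta_j$ and $Z_{j\eps}$. So $Z$ has the Markov property required in Proposition \ref{prop:acc} for $j\le M$, and hence also for $j>M$. Let $N_j$ be the orthogonal projector onto the linear subspace parallel to the support of $\nu_j$. It is a function of $\zeta_j$, so it is $\cG_j$-measurable and independent of $Z_{j\eps}$. All the hypotheses of Proposition \ref{prop:acc} are thus satisfied.

\medskip\noindent\emph{Step 3: the size of the pieces.}
Let $N$ be the block diagonal projector on $\R^{nM}$ with blocks $N_j$. Let $N'$ be the projector onto the linear subspace parallel to the support of $\nu$. By \eqref{eq:tower}, $\nu$ is almost surely carried by the product of the supports of the $\nu_j$. Hence $N'\le N$, and $N'$ has rank at most $k$.

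The variance of a vector-valued function means the sum of the variances of its coordinates. It is a convex functional, and composition with the $1$-Lipschitz map $\Psi$ does not increase it. With the Poincar\'e inequality for $\nu$, this gives
$$\Var_\nu(a)\le\E_\omega\Var_\nu\big(F(\cdot,\omega)\big)\le\E_\omega\int\|D_gF\,N'\|_{HS}^2\,d\nu\le\E_\omega\int\tr_k\big(D_gF\,N\,D_gF^T\big)\,d\nu.$$
By \eqref{eq:DF},
$$D_gF\,N\,D_gF^T\le4\eps\sum_{j=1}^MJ_{j\eps}N_jJ_{j\eps}^T+4T\eps^2I.$$
Proposition \ref{prop:acc} and \eqref{eq:small} now yield
$$\E|X-X'|^2=\E|X-a(G)|^2+\E\Var_\nu(a)\lesssim k\,\Lambda(m/k)^2.$$
\end{proof}

It remains to pass from the mean distance to small neighborhoods. For $k=1$, the counterpart of this step is E.~Milman's theorem that concentration implies isoperimetry under convexity \cite{Mil09}. Here it matters that Theorem \ref{thm:coupling} holds for all sweepouts, since it will be applied to an auxiliary one.

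\begin{lemma}\label{lem:small}
Let $\mu$ be a log-concave probability measure on $\R^n$ and let $\rho_0>0$. Assume that for every sweepout $S$ of $\R^n$ there is $y$ with $\int d(x,S_y)^2d\mu\le\rho_0^2$. Then for every sweepout $S$ there is $y$ such that $\Sigma=S_y$ satisfies
$$\int d(x,\Sigma)\,d\mu\le3\rho_0\qquad\text{and}\qquad\mu(\Sigma_r)\ge\Big(\frac{r}{2e^6\rho_0}\Big)^k\quad\text{for all }0<r\le2\rho_0.$$
\end{lemma}

\begin{proof}
By scaling, assume that $\rho_0^2=k$. Let $X\sim\mu$ and $\Gamma\sim\gamma$ be independent. The law of $X$ given $X+\Gamma=z$ is the measure $\mu^z\in\cS_n$ proportional to $e^{-|x-z|^2/2}\mu(dx)$. Say that a measure \emph{localizes on} a set $A$ if it equals $\E\nu$ for a random $\nu\in\cS_n$ with $\dim\nu\le k$ and $b_\nu\in A$. Such a $\nu$ has $\tr\Cov(\nu)\le k$. By Proposition \ref{prop:loc}, the sets
$$S^1=\{(y,z):\ \mu^z\text{ localizes on }S_y\},\qquad S^2=\{(y,x):\ \text{the law of }x+\Gamma\text{ localizes on }S^1_y\}$$
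are sweepouts of $\R^n$. Choose $y$ with $\E\,d(X,S_y^2)^2\le k$. Put $\Sigma=S_y$ and $\delta(z)=d(z,S^1_y)$.

If $x'\in S_y^2$, then $x'+\Gamma$ has the law of $b+w$, where $b\in S_y^1$, $\E w=0$ and $\E|w|^2\le k$. Thus $\E\,\delta(x+\Gamma)^2\le|x-x'|^2+k$ for every $x$, and
\begin{equation}\label{eq:delta}
\E\,\delta(X+\Gamma)^2\le2k.
\end{equation}
The function $z\mapsto\int d(x,\Sigma)\,d\mu^z(x)$ is at most $\sqrt k$ on $S_y^1$. Its gradient is the covariance of $d(x,\Sigma)$ and $x$ under $\mu^z$, which has norm at most $1$ by the Poincar\'e inequality. Hence $\int d(x,\Sigma)\,d\mu\le\sqrt k+\sqrt{2k}$, which proves the first claim.

Fix $0<\theta\le1$ and $z\in\R^n$. Let $z'\in S_y^1$ be a nearest point to $z$, and write $\delta=\delta(z)$. Let $\mu^{z'}=\E\nu$ be a localization on $\Sigma$. Draw $\xi$ according to $\nu$, and set $\xi_\theta=b_\nu+\theta(\xi-b_\nu)$. The density $p$ of $\nu$ on its affine hull satisfies $p(b_\nu)\ge e^{-k}\sup p$, by Fradelizi's inequality \cite{Fra}. By log-concavity, $p(b_\nu+\theta(x-b_\nu))\ge e^{-k}p(x)$ for all $x$ in this hull. Averaging over $\nu$,
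\begin{equation}\label{eq:dom}
\text{law}(\xi_\theta)\le(e/\theta)^k\,\mu^{z'}.
\end{equation}
Let $b$ be the barycenter of $\mu^{z'}$. By \eqref{eq:subg},
\begin{equation}\label{eq:tilt}
\frac{d\mu^z}{d\mu^{z'}}(x)\ge\exp\Big((z-z')\cdot(x-b)-\frac{\delta^2}2\Big).
\end{equation}
We have $\E\xi_\theta=b$, $\Cov(\xi_\theta)\le\Cov(\xi)\le I$ and $\E|\xi-b_\nu|^2\le k$. By Chebyshev's inequality, with probability at least $1/2$ both
$$(z-z')\cdot(\xi_\theta-b)\ge-2\delta\qquad\text{and}\qquad d(\xi_\theta,\Sigma)\le2\theta\sqrt k$$
hold. Using \eqref{eq:dom}, \eqref{eq:tilt} and $2\delta\le2+\delta^2/2$, we find
$$\mu^z\big(\Sigma_{2\theta\sqrt k}\big)\ge\tfrac12(\theta/e)^k\,e^{-\delta(z)^2-2}.$$
Average over $z=X+\Gamma$. By Jensen's inequality and \eqref{eq:delta},
$$\mu\big(\Sigma_{2\theta\sqrt k}\big)\ge\tfrac12(\theta/e)^ke^{-2k-2}\ge(e^{-6}\theta)^k.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
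We check the hypothesis of Lemma \ref{lem:small} with $\rho_0=C\rho$.

In case (a), let $A=\Cov(\mu)$. Apply Theorem \ref{thm:coupling}, with $E=\{0\}$, to the images of $\mu$ and of a given sweepout under $A^{-1/2}$. Since $X'$ is a conditional expectation of $X$, the matrix $D=\Cov(X-X')$ satisfies $D\le I$. Moreover $\tr D\lesssim k\Lambda(n/k)^2$. Therefore
$$\int d(x,S_y)^2d\mu\le\tr(AD)\le\sum_{i\le k}\lambda_i+\lambda_k\tr D\lesssim\rho^2.$$

In case (b), the marginal of $\mu$ on $E$ is $\eta$-strongly log-concave by Pr\'ekopa's theorem, so its covariance is at most $1/\eta$. Hence $\Cov(\mu)\le\sigma^2I$ with $\sigma^2=2\max(1/\eta,\|Q\|_{op})$. The image of $\mu$ under $x\mapsto x/\sigma$ satisfies the assumptions of Theorem \ref{thm:coupling}, which again gives $\int d(x,S_y)^2d\mu\lesssim\rho^2$.

Composing $f$ with a homeomorphism from $\R^k$ onto the interior of $\B$ does not change its fibers, and they then form a sweepout. Lemma \ref{lem:small} gives (i) and the first part of (ii). By Markov's inequality, $\mu(\Sigma_{6\rho_0})\ge1/2$. The second part of (ii) follows from \eqref{eq:gm} and \eqref{eq:kls}.
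\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:body}]
Let $\mu$ be the uniform measure on $K$. By the slicing theorem \cite{KLslicing}, $\Cov(\mu)\le CI$. Let $\pi$ be the nearest-point projection onto $K$, and let $\Sigma=(f\circ\pi)^{-1}(y)$ be the fiber given by Theorem \ref{thm:main}(a). As $\pi$ is $1$-Lipschitz, $K\cap\Sigma_r\subset(f^{-1}(y))_r$. For small $r$ we get
$$\Vol_n\big((f^{-1}(y))_r\big)\ge\left(\frac{cr}{\sqrt k\,\Lambda(n/k)}\right)^k.$$
We divide by $\Vol_k(rB_2^k)\le(Cr/\sqrt k)^k$ and let $r\to0$.
\end{proof}

\end{document}
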